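# ON THE EXACTNESS OF THE EIGENVALUE FORM OF LIPSDP: A SHORT PROOF FOR NETWORKS OF ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semidefinite program LipSDP bounds the Lipschitz constant of a neural network. Wang et al. (2024) showed that the same bound is obtained from EP-LipSDP, an eigenvalue problem suited to first-order methods. Their proof establishes three separate equivalences between programs and is written out for one hidden layer. In this paper, we prove the theorem for every depth by a single cycle of inequalities. The main step restricts the eigenvalue inequality to one hyperplane, on which it yields the LipSDP constraint directly. The proof uses no Schur complement, duality theorem, auxiliary program or case distinction, and it does not assume that optimal solutions exist. It also shows that a smaller penalty parameter suffices.

## 1 INTRODUCTION

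Upper bounds on the Lipschitz constant of a neural network give robustness certificates (Tsuzuku et al., 2018) and enter generalization bounds (Bartlett et al., 2017). The exact constant is NP-hard to compute (Scaman & Virmaux, 2018), and a standard substitute is the semidefinite program (SDP) of Fazlyab et al. (2019), called LipSDP.

To reach large networks, Wang et al. (2024) replaced the semidefinite constraint by a penalty on the largest eigenvalue. Their main result (Theorem 1 for one hidden layer, Theorem 2 for several) says that the resulting problem, EP-LipSDP, gives exactly the LipSDP bound for an explicit penalty parameter.

Their proof reverses the construction of EP-LipSDP one stage at a time. It removes the penalty, then the multipliers of the redundant constraints, and then the homogenizing coordinate. Each stage is a two-way comparison of matrix programs. The multi-layer case is left to analogy.

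In this work, we go from EP-LipSDP to LipSDP in one step. The contributions are the following.

- We prove both theorems of Wang et al. (2024) together. Apart from the definitions of the operator norm and the largest eigenvalue, the proof needs only $2ab\le a^2+b^2$. It is given in full in Appendix A.
- The same proof allows the Frobenius norms in the penalty parameter to be replaced by operator norms.
- Their statements on minimizers and on vector outputs follow in a few lines each.

## 2 RELATED WORK

The closest work is Wang et al. (2024, Appendices A and E), which contains the only earlier proof of the theorem that we know. We keep two of its ingredients. One is that a neuron's slope constraint bounds its squared increment. The other is the choice $\zeta=2L$, $\gamma=L$ in the easy direction. The connection between LipSDP and Shor's relaxation comes from Wang et al. (2022; 2023).

Eigenvalue formulations of SDPs with a known trace were developed by Helmberg & Rendl (2000). Dathathri et al. (2020) used them for network verification, restoring feasibility by shifting multipliers. General exact penalty results appear in Ding et al. (2019, Lemma 6.1) and Liao et al. (2023, Section 3). These rest on duality. To apply them here, one must still bound the trace in the relaxation and identify its value with that of LipSDP.

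Later work treats LipSDP layer by layer through Schur complements (Xu & Sivaranjani, 2024; Syed & Hu, 2025; Chen & Ren, 2026). Its aim is fast computation of bounds, rather than exactness of the penalty. The first half of our Lemma 1 is the known fact that LipSDP certifies the norm product bound (Wang et al., 2024, Appendices B and F.1; Syed & Hu, 2025), which we reprove.

Adding nonnegative multiples of quadratic constraints is the classical S-procedure (Boyd et al., 1994). Composing such certificates as if they were ordinary inequalities is standard in sum-of-squares reasoning (see Parrilo, 2003, for such certificates). No result cited in this section is assumed in our proofs.

## 3 BACKGROUND

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $W_j$ for row $j$ of $W$. For symmetric $C$, put $\lambda_{\max}^+(C)=\max\{0,\lambda_{\max}(C)\}$. Inequalities between vectors are entrywise, and inequalities between functions hold at every point. Optimal values are infima.

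### 3.1 A Brief Review of LipSDP and EP-LipSDP

Consider a network with $d\ge1$ hidden layers,

$$x^{(0)}=x,\qquad x^{(k)}=\phi(W^{(k-1)}x^{(k-1)}+b^{(k-1)})\in\mathbb R^{n_k},\qquad f(x)=vx^{(d)}+b^{(d)},$$

where $v$ is a row vector and $\phi$ acts entrywise with slopes in $[0,1]$. Introduce free variables $z=(z_0,\dots,z_d)$ with $z_k\in\mathbb R^{n_k}$. Index the hidden neurons by $(k,j)$, where $1\le k\le d$ and $1\le j\le n_k$, and set

$$y=vz_d,\qquad u_{kj}=W^{(k-1)}_jz_{k-1},\qquad Q_\tau(z)=2\sum_{k,j}\tau_{kj}\,z_{kj}(u_{kj}-z_{kj}).$$

The matrix of $Q_\tau$ is block tridiagonal. With $\Lambda_k=\operatorname{diag}(\tau_{k1},\dots,\tau_{kn_k})$, its diagonal blocks are $0,-2\Lambda_1,\dots,-2\Lambda_d$ and its subdiagonal blocks are $\Lambda_kW^{(k-1)}$. Written with quadratic forms, LipSDP is

$$\mathbf{opt}_{\rm Lip}=\inf\{\eta\ge0:\ y^2+Q_\tau\le\eta\|z_0\|^2\ \text{ for some }\tau\ge0\}.\tag{1}$$

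If $z$ is the difference of two forward passes, then $Q_\tau(z)\ge0$. Hence $f$ is $\sqrt{\mathbf{opt}_{\rm Lip}}$-Lipschitz.

EP-LipSDP involves the constants

$$N_0=1,\qquad N_k=\|W^{(k-1)}\|_{\rm op}^2\,N_{k-1},\qquad c_{kj}=\|W_j^{(k-1)}\|^2\,N_{k-1}.$$

Add a scalar variable $t$ and put $\xi=(t,z)$. Let $C=C(\zeta,\gamma,\tau,\lambda)$ be the symmetric matrix with

$$\xi^{\mathsf T}C\xi=2ty-\zeta t^2+\gamma(t^2-\|z_0\|^2)+\sum_{k,j}\lambda_{kj}(c_{kj}t^2-z_{kj}^2)+Q_\tau.\tag{2}$$

This is the matrix in equation (11) of Wang et al. (2024). With all infima taken over $\zeta,\gamma,\tau,\lambda\ge0$, define

$$\mathbf{opt}_{\rm Shor}=\inf\{\zeta:\ C\preceq0,\ \lambda=0\},\tag{3}$$

$$\mathbf{opt}_{\rm Red}=\inf\{\zeta:\ C\preceq0\},\tag{4}$$

$$\mathbf{opt}_{\rm EP}(\rho)=\inf\{\zeta+\rho\,\lambda^+_{\max}(C)\}.\tag{5}$$

Programs (3) and (4) are the duals of Shor's relaxation without and with the redundant constraints, although we never use this fact. EP-LipSDP is (5) with the penalty parameter

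$$\rho_F=2+\sum_{k,j}c_{kj}=2+\sum_{k=1}^d\|W^{(k-1)}\|_F^2\,N_{k-1}.$$

Table 1: The numbers of these programs in Wang et al. (2024).

| | $\mathbf{opt}_{\rm Lip}$ | $\mathbf{opt}_{\rm Shor}$ | $\mathbf{opt}_{\rm Red}$ | $\mathbf{opt}_{\rm EP}(\rho_F)$ |
|---|---|---|---|---|
| $d=1$ | (1) | (3) | (6) | (7) |
| any $d$ | (9) | (10) | not numbered | (12) |

## 4 MAIN THEORETICAL RESULTS

We first show the main step for one hidden layer, where the multipliers are easy to write down. We then state the general theorem.

### 4.1 Exactness for Single-Layer Neural Networks

Let $d=1$ and $W=W^{(0)}$, so that

$$C=\begin{bmatrix}\sum_jc_{1j}\lambda_{1j}+\gamma-\zeta&0&v\\0&-\gamma I&W^{\mathsf T}\Lambda_1\\ v^{\mathsf T}&\Lambda_1W&-2\Lambda_1-\operatorname{diag}(\lambda)\end{bmatrix}.$$

Take any $\zeta,\gamma,\tau,\lambda\ge0$ and any $\alpha>\lambda_{\max}^+(C)$. Each neuron satisfies

$$z_{1j}^2+2z_{1j}(u_{1j}-z_{1j})\le u_{1j}^2\le c_{1j}\|z_0\|^2.$$

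Adding these inequalities, with weights $\lambda_{1j}+\alpha$, to $\xi^{\mathsf T}C\xi\le\alpha\|\xi\|^2$ gives

$$2t(y-Lt)+\beta(t^2-\|z_0\|^2)+Q_{\tau+\lambda+\alpha\mathbf 1}\le0,$$

where $2L=\zeta+\rho_F\alpha>0$ and $\beta=\gamma+\alpha+\sum_j(\lambda_{1j}+\alpha)c_{1j}>0$. On the hyperplane $t=y/L$ the first term vanishes. What remains, multiplied by $L^2/\beta$, is the constraint in (1) with $\eta=L^2$. This is the hard direction of the following result.

**Theorem 1** (Wang et al., 2024, Theorem 1). *For $d=1$, we have $\mathbf{opt}_{\rm Red}=\mathbf{opt}_{\rm EP}(\rho_F)=2\sqrt{\mathbf{opt}_{\rm Lip}}$.*

### 4.2 Exactness for Multi-Layer Neural Networks

The value of the final multiplier played no role above, because (1) asks only that some multiplier exist. Once we stop recording multipliers, the bounds for successive layers chain like ordinary inequalities, and depth causes no further work. Put

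$$\rho_{\rm op}=2+\sum_{k=1}^dN_k.$$

Since $\|W\|_{\rm op}\le\|W\|_F$, we have $\rho_{\rm op}\le\rho_F$.

**Theorem 2.** *For every depth $d\ge1$, all weights, and every $\rho\ge\rho_{\rm op}$,*

$$\mathbf{opt}_{\rm EP}(\rho)=\mathbf{opt}_{\rm Red}=\mathbf{opt}_{\rm Shor}=2\sqrt{\mathbf{opt}_{\rm Lip}}.$$

The case $\rho=\rho_F$ contains Theorem 2 of Wang et al. (2024) and, for $d=1$, Theorem 1. The proof is in Appendix A and does not rely on Section 4.1.

## 5 ADD-ON CONSEQUENCES

**A smaller penalty parameter.** The two parameters can differ by nearly a factor of the width. If every $W^{(k)}$ is an $n\times n$ orthogonal matrix, then $\rho_F=2+nd$ and $\rho_{\rm op}=2+d$. We have not tested the effect on running time.

**Optimal solutions.** Wang et al. (2024, Lemma 1) show for $d=1$ that minimizers of (5) satisfy $C\preceq0$ when $\rho>\rho_F$. Theorem 2 implies this at every depth.

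**Corollary 1.** *If $\rho>\rho_{\rm op}$, then (4) and (5) have the same, possibly empty, set of minimizers.*

The corollary applies to $\rho_F$ itself whenever $W^{(0)}$ has rank at least two. Its proof is in Appendix A, and vector outputs are treated in Appendix B.

## 6 COMPARISON AND DISCUSSION

Table 2: The steps used by the two proofs.

| | Wang et al. (2024), Appendices A and E | Appendix A below |
|---|---|---|
| Depth written out | one hidden layer | all depths |
| Structure | three two-way equivalences | one cycle |
| Nontrivial passages between programs | four | two |
| Schur complements | two | none |
| Auxiliary programs | two, their (17) and (18) | none |
| Case distinctions | $v=0$ or not; $C\preceq0$ or not | none |
| Existence of minimizers | assumed | not needed |

**The choice of hyperplane.** For $\lambda=0$, taking a Schur complement amounts to maximizing (2) over $t$, that is, setting $t=y/(\zeta-\gamma)$. This needs a nonzero pivot. It also produces the bound $\gamma(\zeta-\gamma)$, which must then be compared with the objective. Our value of $t$ is determined by the objective and is generally not the maximizer. With this value, $\gamma$, $\lambda$ and the penalty collect into one positive factor $\beta$, which divides out.

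**The penalty.** The earlier proof restores feasibility by adding $\lambda_{\max}(C)$ to $\gamma$ and to every $\lambda_{kj}$. This costs $\rho_F\lambda_{\max}(C)$ in the objective. Appendix A bounds $\|\xi\|^2$ directly and does not repair the point to make $C\preceq0$, which is why $\rho_{\rm op}$ suffices.

**Depth.** The earlier proof removes $\lambda$ by replacing $\tau$ with $\tau+\lambda$ and $\gamma$ with $\gamma+\sum c_{kj}\lambda_{kj}$. It then checks that the change in $C$ is negative semidefinite. For deeper networks this step needs an addition. With $d=2$, width one, unit weights and $\lambda=(0,1)$, the change is the indefinite form $2z_1z_2-z_2^2-z_0^2$, so the multipliers of earlier layers must be adjusted too. In our proof, transitivity does this automatically.

**Attainment.** Minimizers need not exist. For a single neuron with $W=0$ and $v=1$, the constraint in (3) reduces to $2\tau(\zeta-\gamma)\ge1$, and the infimum $0$ is not attained. Our proof covers such cases unchanged.

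**Conclusion.** The exactness of EP-LipSDP follows from two facts. The slope constraints certify the norm product bound at each layer, and one substitution removes the homogenizing coordinate.

## A TECHNICAL PROOFS

For real functions $p,q$ of $(t,z)$, write

$$p\sqsubseteq q\quad\text{if}\quad p+Q_\tau\le q\ \text{ for some constant vector }\tau\ge0.$$

Thus $\mathbf{opt}_{\rm Lip}=\inf\{\eta\ge0:y^2\sqsubseteq\eta\|z_0\|^2\}$, and $p\le q$ implies $p\sqsubseteq q$. Since $Q_\tau$ is linear in $\tau$, these relations can be added, chained, rearranged and multiplied by nonnegative constants. Since $Q_\tau$ does not involve $t$, any function of $z$ may be substituted for $t$.

**Lemma 1.** *For all $k$ and $j$, we have $\|z_k\|^2\sqsubseteq N_k\|z_0\|^2$ and $z_{kj}^2\sqsubseteq c_{kj}\|z_0\|^2$.*

*Proof.* The inequality $z_{kj}^2+2z_{kj}(u_{kj}-z_{kj})\le u_{kj}^2$ is just $(u_{kj}-z_{kj})^2\ge0$, and it shows that $z_{kj}^2\sqsubseteq u_{kj}^2$. Summing over $j$ gives

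$$\|z_k\|^2\sqsubseteq\|W^{(k-1)}z_{k-1}\|^2\le\|W^{(k-1)}\|_{\rm op}^2\|z_{k-1}\|^2,$$

so the first claim follows by induction on $k$. Then $z_{kj}^2\sqsubseteq u_{kj}^2\le\|W_j^{(k-1)}\|^2\|z_{k-1}\|^2\sqsubseteq c_{kj}\|z_0\|^2$. □

*Proof of Theorem 2.* We show that

$$2\sqrt{\mathbf{opt}_{\rm Lip}}\ \le\ \mathbf{opt}_{\rm EP}(\rho)\ \le\ \mathbf{opt}_{\rm Red}\ \le\ \mathbf{opt}_{\rm Shor}\ \le\ 2\sqrt{\mathbf{opt}_{\rm Lip}}.$$

The two middle inequalities hold because (4) is (5) restricted to $C\preceq0$, and (3) is (4) restricted to $\lambda=0$.

For the first inequality, take any $\zeta,\gamma,\tau,\lambda\ge0$ and any $\alpha>\lambda^+_{\max}(C)$. By (2), Lemma 1 and $\sum_{k=0}^dN_k\le\rho-1$,

$$2ty-\zeta t^2+\Big(\gamma+\sum_{k,j}\lambda_{kj}c_{kj}\Big)(t^2-\|z_0\|^2)\ \sqsubseteq\ \xi^{\mathsf T}C\xi\ \le\ \alpha\|\xi\|^2\ \sqsubseteq\ \alpha t^2+\alpha(\rho-1)\|z_0\|^2.\tag{6}$$

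Put $L=(\zeta+\rho\alpha)/2$ and $\beta=\gamma+\sum_{k,j}\lambda_{kj}c_{kj}+\alpha(\rho-1)$. Both are positive, because $\alpha>0$ and $\rho\ge2$. Moving the right end of (6) to the left gives

$$2t(y-Lt)+\beta(t^2-\|z_0\|^2)\sqsubseteq0.\tag{7}$$

Substitute $t=y/L$ and multiply by $L^2/\beta$ to obtain $y^2\sqsubseteq L^2\|z_0\|^2$. Hence $2\sqrt{\mathbf{opt}_{\rm Lip}}\le\zeta+\rho\alpha$, and in particular $\mathbf{opt}_{\rm Lip}$ is finite. Now let $\alpha$ decrease to $\lambda_{\max}^+(C)$ and take the infimum over $\zeta,\gamma,\tau,\lambda$.

For the last inequality, take any $L>\sqrt{\mathbf{opt}_{\rm Lip}}$. Then $y^2\sqsubseteq L^2\|z_0\|^2$, so

$$2ty\ \le\ Lt^2+y^2/L\ \sqsubseteq\ Lt^2+L\|z_0\|^2.$$

By (2), this says that $C(2L,L,\tau,0)\preceq0$ for some $\tau\ge0$. Hence $\mathbf{opt}_{\rm Shor}\le2L$, and we let $L$ decrease to $\sqrt{\mathbf{opt}_{\rm Lip}}$. □

*Proof of Corollary 1.* Let $m$ be the common value in Theorem 2. Applying the theorem at both $\rho$ and $\rho_{\rm op}$, we see that a minimizer of (5) satisfies

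$$m=\zeta+\rho\lambda_{\max}^+(C)\ge m+(\rho-\rho_{\rm op})\lambda_{\max}^+(C).$$

So $C\preceq0$ and $\zeta=m$, and the point minimizes (4). Conversely, a minimizer of (4) has objective value $m$ in (5). □

## B THE VECTOR OUTPUT CASE

For an output matrix $V$, the programs of Wang et al. (2024, Appendix F) are obtained by replacing both $y^2$ in (1) and $2ty$ in (2) with $\|Vz_d\|^2$.

**Proposition 1.** *After this replacement, programs (1), (3), (4) and (5) have the same optimal value for every $\rho\ge\rho_{\rm op}$.*

*Proof.* As before, $\mathbf{opt}_{\rm EP}(\rho)\le\mathbf{opt}_{\rm Red}\le\mathbf{opt}_{\rm Shor}$. If $(\eta,\tau)$ is feasible for (1), then $C(\eta,\eta,\tau,0)\preceq0$, so $\mathbf{opt}_{\rm Shor}\le\mathbf{opt}_{\rm Lip}$.

Now take any $\zeta,\gamma,\tau,\lambda\ge0$ and $\alpha>\lambda_{\max}^+(C)$, and put $J=\zeta+\rho\alpha>0$. The chain (6) holds with $\|Vz_d\|^2$ in place of $2ty$, so (7) becomes

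$$\|Vz_d\|^2-Jt^2+\beta(t^2-\|z_0\|^2)\sqsubseteq0.$$

Substituting $t=\|Vz_d\|/\sqrt J$ and multiplying by $J/\beta$ gives $\|Vz_d\|^2\sqsubseteq J\|z_0\|^2$. Hence $\mathbf{opt}_{\rm Lip}\le J$. Letting $\alpha$ decrease to $\lambda_{\max}^+(C)$ and taking the infimum gives $\mathbf{opt}_{\rm Lip}\le\mathbf{opt}_{\rm EP}(\rho)$. □
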